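# Worst-Case Evacuation Time of Node-based Scheduling under Small and Large Backlogs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly node-based link scheduling drains an $n$-node wireless network with single-hop traffic and one-hop interference, when ties are broken arbitrarily. The MVM, NSB and LC-NSB algorithms are known to need at most $3/2$ times the minimum evacuation time. We ask whether this ratio depends on the size of the backlog, measured by the largest node workload $\Delta$. We prove that the worst-case ratio of all three algorithms is exactly $3/2$, even with one packet per link. However, the ratio of MVM is at most $\eta^*+o(1)$ when $\Delta/\ln n\to\infty$, where $\eta^*\approx1.4007$ is an explicit constant. The same holds for NSB if also $n\to\infty$. The logarithmic scale cannot be lowered. The constant $\eta^*$ is exact for a variant of MVM that ranks only the heavy nodes, in the limit where first the backlog and then the network grows. In that limit, the ratios of MVM and NSB are at least $1.372$, and no deterministic algorithm that sees only node workloads and nonempty links has a ratio below $4/3$.

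## 1 Introduction

A link scheduler selects a set of non-interfering links in every time-slot. When a batch of packets is waiting and no more arrive, its performance is measured by the *evacuation time*, the number of slots until the network is empty. With single-hop traffic and one-hop interference, the packets are the edges of a multigraph, and the minimum evacuation time is its chromatic index $\mathcal X'$.

A scheduler that knows every link queue can come very close to $\mathcal X'$ by edge coloring [4], [5]. *Node-based* schedulers use less information. They see the total workload of each node and which links are nonempty, and they compute one matching per slot. Gupta, Sanghavi and Shroff [3] showed that this suffices for optimality in bipartite graphs. For general graphs, Ji and Wu [2] proved that Maximum Vertex-weighted Matching (MVM) has approximation ratio at most $3/2$. Sang, Gupta and Ji [1] obtained the same bound, together with a throughput guarantee, for their Node-based Service-Balanced (NSB) algorithm and its lower-complexity version LC-NSB. We know of no better bound for these algorithms, and of no matching lower bound.

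The analysis in [1] shows that $3\Delta/2$ slots suffice, which is Shannon's bound [6]. A uniformly loaded triangle needs that long, but it does so under every scheduler, so this example says nothing about the ratio. The authors of [1] expect NSB to do better when odd cycles are not bottlenecks.

In this paper, we ask *whether the approximation ratio of node-based scheduling improves when the backlog is large compared with the network*. Our contributions are as follows.

First, we bound the evacuation time of every algorithm that approximately ranks the most loaded nodes by workload (Theorem 1). For MVM, the bound is $(\eta^*+\epsilon)\mathcal X'+O_\epsilon(\log n)$, with $\eta^*\approx 1.4007$. One algorithm in this class, which we call HMVM, attains $\eta^*$ (Theorem 2).

Second, we show that MVM, NSB and LC-NSB can take $\lfloor3\Delta/2\rfloor$ slots when $\Delta+1$ suffice (Theorem 3). Hence their worst-case ratio is exactly $3/2$, even when odd cycles cost the optimum at most one slot. The construction also shows that the additive term of order $\log n$ is necessary.

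Third, we give lower bounds under large backlogs for MVM and NSB (Theorem 4) and for all deterministic node-based algorithms (Theorem 5).

| Algorithm | Known bound on $\eta$ | $\eta$ | $\eta_\infty$ |
|---|---|---|---|
| MVM | $\le 3/2$ | $3/2$ | in $[1.372,\ \eta^*]$ |
| NSB | $\le 3/2$ | $3/2$ | in $[1.372,\ \eta^*]$ |
| LC-NSB | $\le 3/2$ | $3/2$ | in $[\eta^*,\ 3/2]$ |
| HMVM | none | $\ge3/2$ | $\eta^*$ |
| Any deterministic node-based | none | $\ge4/3$ | $\ge4/3$ |

*Table 1: The worst-case ratio $\eta$ and the large-backlog ratio $\eta_\infty$, both under worst-case tie-breaking. See Section 2 for the definitions.*

A transition at $\Delta\approx\log n$ is also known in online edge coloring, where edges arrive one at a time [7], [8]. Assadi [9] removes suitably randomized matchings to color simple graphs with $\Delta+O(\log n)$ colors. Those results concern other algorithms and other information models. Our upper bound uses the standard exponential potential of the multiplicative weights method [10]. Its new ingredient is a bound on unmatched nodes in terms of both the current workloads and $\mathcal X'$ (Lemma 2).

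Section 2 gives the model. Section 3 treats large backlogs, Section 4 treats small backlogs, and Section 5 gives further lower bounds. Section 6 concludes, and Section 7 contains the longer proofs.

## 2 System Model

An *instance* is a network graph with $n\ge2$ nodes, together with a finite, nonzero number of packets on its links. In each slot $k=0,1,\dots$, the scheduler selects a matching of nonempty links and removes one packet from each. Let $G(k)$ be the multigraph of packets present at the start of slot $k$. The *workload* $Q_i(k)$ is the degree of node $i$ in $G(k)$. Write $\Delta(k)=\max_iQ_i(k)$ and $\Delta=\Delta(0)$.

Let $e(K)$ be the number of packets with both ends in a node set $K$. The minimum evacuation time $\mathcal X'$ of the initial instance satisfies, in every slot,
$$\Delta(k)\le\mathcal X',\qquad e(K)\le j\mathcal X'\quad\text{if } |K|=2j+1. \tag{1}$$

As in [1], node $i$ is *critical* if $Q_i(k)=\Delta(k)$, and *heavy* if $Q_i(k)\ge(1-1/n)\Delta(k)$. Set $U_i(k)=1$ if $i$ was matched in slot $k-1$ and, when $k\equiv2\pmod3$, also in slot $k-2$. Otherwise set $U_i(k)=0$.

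Given node weights $w_i$, *an MVM* is a matching that maximizes the total weight of the matched nodes. Each of the following algorithms selects an MVM of $G(k)$ in slot $k$.

- **MVM** uses $w_i=Q_i(k)$.
- **NSB** uses $w_i=(2-U_i(k))Q_i(k)$ for heavy nodes, and $w_i=Q_i(k)$ for the others.
- **LC-NSB** uses $w_i=5-2U_i(k)$ for critical nodes, $w_i=4-2U_i(k)$ for other heavy nodes, and $w_i=1$ for the rest.

Weights are always nonnegative, and positive on nodes with positive workload. We use two elementary facts.

(F1) An MVM is maximal. Hence a packet waits only while another packet at one of its ends is sent, and $G(k)$ is drained within $2\Delta(k)$ slots.

(F2) A matching of a disjoint union is an MVM if and only if it is an MVM on each part.

Let $T^P$ be the largest evacuation time of algorithm $P$ over all ways of breaking ties. The *approximation ratio* $\eta(P)$ is the supremum of $T^P/\mathcal X'$ over all instances. The *large-backlog ratio* is
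$$\eta_\infty(P)=\limsup_{n\to\infty}\ \limsup_{\Delta\to\infty}\ \max\ T^P/\mathcal X',$$
where the maximum is over instances with the given $n$ and $\Delta$.

## 3 Ranking Algorithms under Large Backlogs

### 3.1 Algorithms

**Definition 1.** Let $\delta\ge0$ and $0<\beta\le1$. An algorithm is *$(\delta,\beta)$-ranking* on an instance if, in each slot $k$, it selects an MVM for weights such that
$$w_i>w_{i'}\quad\text{whenever}\quad Q_i(k)>Q_{i'}(k)+\delta\ \text{ and }\ Q_i(k)\ge(1-\beta)\Delta(k).$$

MVM is $(0,1)$-ranking. NSB is $(\Delta/n,1)$-ranking: if $Q_i(k)>Q_{i'}(k)+\Delta/n$, then $i'$ is not heavy, so $w_{i'}=Q_{i'}(k)<w_i$.

We also consider **Heavy-node MVM (HMVM)**, which uses $w_i=1+Q_i(k)$ for heavy nodes and $w_i=1$ otherwise. It orders the heavy nodes as MVM does and treats the others as LC-NSB does. It is $(0,1/n)$-ranking.

### 3.2 Evacuation Time Performance

Set $\ell(0)=1/3$, and for $0<x\le1$ define
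$$\ell(x)=\max_{j\ge1}\frac{\min\{1,\ 2j(1/x-1)\}}{2j+1},\qquad \eta^*=\int_0^1\frac{dx}{1-\ell(x)}, \tag{2}$$
where $j$ ranges over integers. The function $\ell$ is nonincreasing, with values in $[0,1/3]$. Section 7.2 expresses $\eta^*$ as a series and shows that $\eta^*\approx1.4007$.

**Theorem 1.** *Let $g\ge3$, and suppose that the network has no odd cycle shorter than $g$. (The value $g=3$ is always allowed.) If $P$ is $(\delta,\beta)$-ranking and $0<\epsilon<1/4$, then*
$$T^P\le\frac1{1-4\epsilon}\min\Big\{\eta^*\mathcal X',\ \frac{g}{g-1}\Delta\Big\}+\frac{2(1+\delta)\ln(n/\epsilon)}{\beta\epsilon^2}.$$

*Proof.* For $0\le y\le\mathcal X'$, let $\rho(y)=\min\{\ell(y/\mathcal X'),1/g\}$. Define
$$\theta=\frac{\epsilon}{1+\delta},\qquad B=\frac{(1+\delta)\ln(n/\epsilon)}{\beta\epsilon^2},\qquad F(k)=\frac1\theta\ln\Big(\frac1n\sum_ie^{\theta Q_i(k)}\Big).$$
Then $0\le F(k)\le\Delta(k)$. Since $\rho$ is nonincreasing, Proposition 1 (stated below) gives
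$$\int_{F(k+1)}^{F(k)}\frac{dy}{1-\rho(y)}\ \ge\ \frac{F(k)-F(k+1)}{1-\rho(\Delta(k))}\ \ge\ 1-4\epsilon$$
in every slot with $\Delta(k)\ge B$. Hence there are at most $(1-4\epsilon)^{-1}\int_0^\Delta dy/(1-\rho(y))$ such slots. The integral is at most $\eta^*\mathcal X'$ and at most $g\Delta/(g-1)$. By (F1), at most $2B$ further slots are needed. ∎

**Proposition 1.** *In the above setting, if $\Delta(k)\ge B$, then*
$$F(k)-F(k+1)\ge(1-4\epsilon)\big(1-\rho(\Delta(k))\big).$$

The proof is in Section 7.1.

**Corollary 1.** *Along any sequence of instances with $\Delta/\ln n\to\infty$, MVM satisfies*
$$T^P\le(1+o(1))\min\{\eta^*\mathcal X',\ g\Delta/(g-1)\}.$$
*The same holds for NSB if also $n\to\infty$, and for HMVM if $\Delta/(n\ln n)\to\infty$. All three algorithms have $\eta_\infty\le\eta^*$.*

*Proof.* For each fixed $\epsilon$, the additive term in Theorem 1 is $o(\Delta)$, while the minimum is at least $\Delta$. Now let $\epsilon\to0$. ∎

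*Remark.* Progress is slowest when the most loaded nodes form nearly isolated triangles. By (1), an isolated triangle has average workload at most $2\mathcal X'/3$. At a higher level $x\mathcal X'$, an odd set must be larger or must have edges leaving it. The function $\ell(x)$ is the largest fraction of service that can be lost in these two ways.

### 3.3 Tightness of the Constant

**Theorem 2.** *We have $\eta_\infty(\mathrm{HMVM})=\eta^*$ and $\eta_\infty(\text{LC-NSB})\ge\eta^*$. In particular, $\eta^*$ cannot be replaced by a smaller constant in Theorem 1.*

The proof is in Section 7.3. For each level $x$ we build a component that loses a fraction $\ell(x)$ of its service. Extra packets keep that component intact until the largest workload has fallen almost to its level.

## 4 Small Backlogs

Call an algorithm *monotone* if it selects an MVM for weights satisfying $w_i\le w_{i'}$ whenever $Q_i(k)\le Q_{i'}(k)$ and $U_i(k)\ge U_{i'}(k)$, with ties broken arbitrarily. MVM, NSB, LC-NSB and HMVM are all monotone.

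**Theorem 3.** *Let $r\ge1$. There are instances with $\Delta=2r+1$ on which every monotone algorithm has $T^P\ge3r+1=\lfloor3\Delta/2\rfloor$. They can be chosen to satisfy either of the following.*

*(a) For a prescribed odd $g\ge3$, every cycle of the network has length $g$. Moreover, $n\le2(g+1)^{3r}$ and $\mathcal X'\le g\Delta/(g-1)+g+2$.*

*(b) Every link carries one packet, and $\mathcal X'\le\Delta+1$.*

The proof is in Section 7.4.

**Corollary 2.** *MVM, NSB and LC-NSB have $\eta=3/2$. For each $\eta_0<3/2$, there are $c>0$ and arbitrarily large instances on which each of them has $T^P\ge\eta_0\mathcal X'+c\ln n$.*

*Proof.* Part (b) and the upper bounds of [1], [2] give the first claim. For the second, we may assume $\eta_0\ge1$. Fix $g$ with $\eta_0g/(g-1)<3/2$ and use (a). Then $T^P-\eta_0\mathcal X'=\Omega(r)$ and $\ln n=O(r)$. ∎

*Remark.* Isolated nodes can be added to these instances freely. Hence the condition $\Delta/\ln n\to\infty$ in Corollary 1 cannot be replaced by any condition $\Delta\ge f(n)$ with $f(n)=o(\ln n)$. Part (b) also applies to lexicographic tie-breaking. If the links are numbered in the order in which the bad run serves them, that run always selects the lexicographically first MVM.

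## 5 Further Lower Bounds under Large Backlogs

MVM and NSB rank the non-heavy nodes too, so the construction for Theorem 2 does not apply to them. A different construction comes within $0.03$ of $\eta^*$.

**Theorem 4.** *Every monotone algorithm satisfies*
$$\eta_\infty\ge\sum_{a\ge1}\frac{2^{a-1}}{(2^a-1)^2}=1.3720\ldots$$

Most of this loss is caused by the missing information about link queues.

**Theorem 5.** *Suppose that a deterministic algorithm observes only the node workloads and the set of nonempty links in each slot. Then $\eta_\infty\ge4/3$, even if the algorithm has unlimited memory and running time.*

The proofs are in Sections 7.5 and 7.6.

## 6 Conclusion

The ratio $3/2$ is exact for MVM, NSB and LC-NSB. For MVM and NSB on large networks, it falls below $1.401$ once the backlog is superlogarithmic. The constant $\eta^*$ is exact for the class of ranking algorithms.

We have not determined $\eta_\infty$ for MVM or NSB individually, and we have no upper bound below $3/2$ for LC-NSB. The best large-backlog ratio of a deterministic node-based algorithm lies between $4/3$ and $\eta^*$, and its value is also open.

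## 7 Proofs

### 7.1 Proof of Proposition 1

Call a node set *matchable* if some matching matches all its nodes. Let $\operatorname{rk}(Z)$ be the largest size of a matchable subset of $Z$. We use the following classical facts; see [11].

**Lemma 1.** *The following hold in any loopless multigraph.*

*(i) (Edmonds–Fulkerson; greedy property of matroids.) The matchable sets are the independent sets of a matroid. For any weights $w$, a maximum-weight basis contains exactly $\operatorname{rk}(Z)$ nodes of each set $Z=\{i:w_i\ge s\}$.*

*(ii) (Tutte–Berge formula for a node set.) We have $|Z|-\operatorname{rk}(Z)=\max_S\,(c_Z(S)-|S|)$. Here $S$ ranges over all node sets, and $c_Z(S)$ counts the components of $G-S$ that have odd size and lie inside $Z$.*

Fix slot $k$, and write $d=\Delta(k)>0$ and $Q_i=Q_i(k)$.

**Lemma 2.** *Every node set $Z$ of $G(k)$ satisfies $\operatorname{rk}(Z)\ge\sum_{i\in Z}\big(Q_i/d-\rho(d)\big)$.*

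*Proof.* Fix $S$. For a component $K\subseteq Z$ of $G(k)-S$ with $|K|=2j+1$, let $b(K)$ be the number of edges between $K$ and $S$. Since $\sum_Kb(K)\le d|S|$,
$$c_Z(S)-|S|\le\sum_K\big(1-b(K)/d\big). \tag{3}$$
Let $a(K)=\sum_{i\in K}(1-Q_i/d)\ge0$. The degrees in $K$ sum to $2e(K)+b(K)$, so
$$1-b(K)/d=a(K)+2\big(e(K)/d-j\big). \tag{4}$$

If $K$ is bipartite, which includes $j=0$, its smaller side has at most $j$ nodes. Then $e(K)\le jd$, and (4) is at most $a(K)$.

Otherwise $|K|\ge g$. By (1) and $b(K)\ge0$, the quantity (4) is at most
$$a(K)+\min\{1,\ 2j(\mathcal X'/d-1)\}\le a(K)+|K|\rho(d).$$

Thus (3) is at most $\sum_{i\in Z}(1-Q_i/d+\rho(d))$, because every term of this sum is nonnegative. Lemma 1(ii) completes the proof. ∎

*Proof of Proposition 1.* Let $\pi_i=e^{\theta Q_i}/\sum_ve^{\theta Q_v}$. Then $\ln\pi_i\le\theta(Q_i-d)$. The entropy of $\pi$ is at most $\ln n$, and $d\ge B$, so
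$$\sum_i\pi_i\frac{Q_i}d\ge1-\frac{\ln n}{\theta d}\ge1-\epsilon .$$
Also, the nodes with $Q_i<(1-\beta)d$ have total $\pi$-mass at most $ne^{-\theta\beta d}\le\epsilon$.

By Lemmas 1(i) and 2, a basis of maximum $\pi$-mass has mass
$$\int_0^\infty\operatorname{rk}(\{i:\pi_i\ge s\})\,ds\ \ge\ \sum_i\pi_i\Big(\frac{Q_i}d-\rho(d)\Big)\ \ge\ 1-\rho(d)-\epsilon .$$
Delete from this basis the nodes with $Q_i<(1-\beta)d$. This leaves a matchable set $I$ with $\pi(I)\ge1-\rho(d)-2\epsilon$.

The set $W$ of nodes matched by the algorithm is a maximum-weight basis for $w$. By Lemma 1(i), for every $s$, the set $W$ has at least as many nodes of weight at least $s$ as $I$ has. Hence there is an injection $\varphi:I\to W$ with $w_{\varphi(i)}\ge w_i$. Definition 1 then forces $Q_{\varphi(i)}\ge Q_i-\delta$, so $\pi(W)\ge e^{-\theta\delta}\pi(I)$. Therefore
$$F(k)-F(k+1)=-\frac1\theta\ln\big(1-(1-e^{-\theta})\pi(W)\big)\ge e^{-\theta}\pi(W)\ge e^{-\epsilon}\big(1-\rho(d)-2\epsilon\big).$$
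Since $1-\rho(d)\ge2/3$, the last expression is at least $(1-\epsilon)(1-3\epsilon)(1-\rho(d))$. This proves the claim. ∎

### 7.2 The Value of $\eta^*$

Let $a_j=2j/(2j+1)$ for $j\ge0$. For $a_j<x\le a_{j+1}$, definition (2) reduces to
$$\ell(x)=\max\{a_j(1/x-1),\ 1/(2j+3)\}.$$
Using the second expression throughout would give the integral $\sum_{j\ge0}1/((j+1)(2j+1))=2\ln2$.

For $j\ge1$, the first expression is the larger one when $x<2j(2j+3)/(4j^2+8j+1)$. There the integrand is $x/((1+a_j)x-a_j)$. Integrating the difference gives
$$\eta^*=2\ln2+\sum_{j\ge1}\frac{2j(2j+1)}{(4j+1)^2}\Big(\ln\frac1{1-t_j}-t_j\Big),\qquad t_j=\frac{4j+1}{(j+1)(2j+1)^2}.$$
The first ten terms sum to $0.01440\ldots$. The $j$-th term is at most $1/(4j^4)$, so the remaining terms sum to less than $10^{-4}$. Hence $1.4006<\eta^*<1.401$.

### 7.3 Proof of Theorem 2

By Corollary 1, only the lower bounds remain. The only property of the weights that we use is that all non-heavy nodes have weight 1. "Sufficiently divisible" means divisible by a fixed integer that depends on the parameters already chosen.

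**Lemma 3.** *Let $x\in(0,1]$ be rational. There is a network with a proper 3-coloring of its nodes, and a nonempty set of core nodes, such that every matching misses at least a fraction $\ell(x)$ of the core nodes. For all sufficiently divisible $N$, this network can be loaded so that every workload is $xN$ and $\mathcal X'\le N$.*

*Proof.* Let $j$ attain the maximum in (2), and put $L=2j+1$ and $\mu=\min\{x,2j/L\}$. Choose a positive multiple $c$ of $L$ such that $s=c(x-\mu)/x$ is an integer.

The core consists of $c$ disjoint cycles of length $L$, with $\mu N/2$ packets on each link. Number the positions on each cycle $1,\dots,L$. For each position $p$, add a set $S_p$ of $s$ new nodes. Join each node of $S_p$ to all $c$ core nodes in position $p$, with $xN/c$ packets per link.

Every workload is $xN$. To color the nodes, give all cycles the same proper 3-coloring, and color $S_p$ differently from position $p$.

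Under any matching, each cycle has an unmatched node or a node matched into some $S_p$. So the fraction of unmatched core nodes is at least
$$\frac{c-Ls}{cL}=\frac1L-1+\frac\mu x=\ell(x).$$
This identity also shows that $s\le c/L$.

To bound $\mathcal X'$, form matchings as follows. Assign a position to each cycle, using each position $c/L$ times. In each cycle, take the $j$ disjoint links that avoid its assigned position. Then match all of $S_p$ to free core nodes in position $p$, for every $p$.

Use all such matchings equally often over $N$ slots. By symmetry, each cycle link is offered $jN/L\ge\mu N/2$ slots, and each other link is offered $N/c\ge xN/c$ slots. ∎

**Lemma 4.** *Let $H$ be a multigraph with a proper 3-coloring of its nodes and maximum degree at most $D$. Let $\tau\le D$ be a positive integer, and let $t$ be a multiple of $3\tau$. By repeatedly attaching leaves, $H$ can be extended to a multigraph that is reduced to $H$ by a sequence of $t$ matchings with two properties:*

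*(i) each matching has maximum cardinality when it is used;*

*(ii) when $u$ matchings remain, the maximum degree is at most $D+2u/3+2\tau$.*

*The extended network depends only on the colored network of $H$ and on $t/\tau$.*

*Proof.* Perform $t/\tau$ steps, cycling through the three colors. In a step with color $c$, attach to every node not colored $c$ a new leaf of color $c$, with $\tau$ packets on the new link. The nodes not colored $c$ cover all edges, so the new links form a maximum matching. Undo the steps in reverse order, using each such matching $\tau$ times.

During a group of three steps, an existing node gains degree $2\tau$, and a new node reaches degree at most $3\tau\le D+2\tau$. So when $u$ matchings remain, all degrees are at most $D+2\tau\lceil u/(3\tau)\rceil$. ∎

*Proof of Theorem 2.* Fix a positive integer $J$ and a rational $\epsilon\in(0,1)$. Put $x_a=a/J$, and define times $0=t_J<\dots<t_0$ by
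$$t_{a-1}-t_a=\frac{(1-\epsilon)N}{J\,(1-\ell(x_a))}.$$
The ratios $t_a/N$ are rational. Fix a positive rational value of $\tau/N$, at most $\epsilon/(4J)$, such that each $t_a/(3\tau)$ is an integer. Let $N$ be sufficiently divisible.

For $a=1,\dots,J$, let $H_a$ be the multigraph of Lemma 3 for $x_a$. Extend it by Lemma 4 with $D=x_aN$ and $t=t_a$. Take the disjoint union of the extensions, and add isolated nodes so that $n>2J/\epsilon$. The network does not depend on $N$.

For $t_a\le k<t_{a-1}$, define $f(k)=x_aN-(1-\ell(x_a))(k-t_a)$. Since $1-\ell\ge2/3$, every $b<a$ satisfies
$$f(k)\ge x_bN+\tfrac23(t_b-k)+\epsilon N/J. \tag{5}$$
At $k=0$, inequality (5) and Lemma 4(ii) show that $\Delta=N$. Attaching a leaf preserves $\mathcal X'\le N$ as long as the degrees stay at most $N$. Hence $\mathcal X'=N$.

We claim that ties can be broken so that each extension of $H_b$ follows its sequence from Lemma 4 until time $t_b$. Suppose that this has held before slot $k$, where $t_a\le k<t_{a-1}$.

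At time $t_a$, the $a$-th part was exactly $H_a$. Since then, by Lemma 3, its average core workload has fallen by at most $1-\ell(x_a)$ per slot. Thus $\Delta(k)\ge f(k)>0$.

By (5) and Lemma 4(ii), every workload in a part $b<a$ is at most
$$\Delta(k)-\epsilon N/(2J)<(1-1/n)\Delta(k).$$
All nodes of that part therefore have weight 1. Its prescribed maximum matching is an MVM of the part, and (F2) proves the claim.

The network is nonempty in every slot before $t_0$, so
$$\frac{T^P}{\mathcal X'}\ge\frac{t_0}N=\frac{1-\epsilon}J\sum_{a=1}^J\frac1{1-\ell(a/J)}.$$
This holds for all large $n$ and for arbitrarily large $N$. The right side tends to $\eta^*$ as $J\to\infty$ and $\epsilon\to0$. ∎

### 7.4 Proof of Theorem 3

**Blocks.** For $D\ge1$, a *$D$-block* is a multigraph with an odd number of nodes, a proper 3-coloring of the nodes, and a root, such that:

- the root has degree $D-1$, and the other nodes have a perfect matching;
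- the other nodes have degree $D$, except that for even $D$ one *exceptional* node has degree $D+1$;
- the exceptional node and the root have different colors.

For (a), let $L=g$ and $q=\lfloor(D-1)/2\rfloor$. Take the nodes $\mathbb Z_L$, with root $0$. Use $q$ copies of the cycle $0,1,\dots,L-1$, together with the edges $\{1,2\},\{3,4\},\dots,\{L-2,L-1\}$. If $D$ is even, add $\{2,3\},\{4,5\},\dots,\{L-1,0\}$ and one extra edge $\{1,2\}$. Give the root one color, and alternate the other two colors along $1,\dots,L-1$.

For (b), let $L=6D+3$ and make two changes. Replace the $q$ cycles by the edges $\{i,i+3a+1\}$, for $i\in\mathbb Z_L$ and $1\le a\le q$. Replace the extra edge by $\{1,L-1\}$. This graph is simple, and the residues modulo 3 give the required coloring.

**Construction.** Let $H_0$ be a single edge with a proper coloring. For $t=3j+c$, with $0\le j<r$ and $c\in\{1,2,3\}$, put $D_t=2j+c$. Let $I_t$ be the set of nodes of $H_{t-1}$ with color $c$, and let $S_t$ be the set of its other nodes.

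To obtain $H_t$, add a new $D_t$-block for each $v\in S_t$, and join its root to $v$ by one edge. Permute the colors of the block so that the root has color $c$. If $c=2$, also give the exceptional node color 3. The coloring of $H_t$ is proper.

Let $M_t$ consist of the joining edges and a perfect matching of the non-root nodes of each new block. It matches every node of $H_t$ outside $I_t$. Removing it disconnects the new blocks and leaves $H_{t-1}$ intact.

**Degrees.** Suppose that $H_{3j}$ has maximum degree at most $2j+1$, as $H_0$ does. In step $t$, the nodes of $S_t$ gain one edge and those of $I_t$ gain none. New nodes have degree $D_t$, except for the exceptional nodes. This gives the following upper bounds on degrees.

| | color 1 | color 2 | color 3 |
|---|---|---|---|
| $H_{3j+1}$ | $2j+1$ | $2j+2$ | $2j+2$ |
| $H_{3j+2}$ | $2j+2$ | $2j+2$ | $2j+3$ |
| $H_{3j+3}$ | $2j+3$ | $2j+3$ | $2j+3$ |

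Hence $H_{3r}$ has maximum degree $2r+1$. Moreover, in $H_t$ every node of $I_t$ has degree at most $D_t$, and every node of a new block has degree at least $D_t$.

**The run.** Start from $H_{3r}$. We show by induction that, in slot $k=3r-t$, a monotone algorithm may use $M_t$ on $H_t$. At that time no edge joins $H_t$ to the other nodes, so by (F2) it suffices to show that $M_t$ is an MVM of $H_t$.

Every node of $I_t$ is matched by $M_{t+1}$ and $M_{t+2}$, where these exist, since those steps use the other two colors. So it has $U_i(k)=1$ if $k\ge1$. For $k=0$, all nodes have the same $U_i(k)$. By monotonicity, no node of $I_t$ outweighs any node of a new block.

The graph $H_t-S_t$ splits into $|I_t|+|S_t|$ odd parts with no edges between them. These are the single nodes of $I_t$ and the new blocks. Any matching leaves an unmatched node in at least $|I_t|$ different parts, so it misses weight at least $\sum_{i\in I_t}w_i$. The matching $M_t$ misses exactly this weight, and is therefore an MVM.

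After $3r$ slots, the edge $H_0$ is still present. Thus $T^P\ge3r+1$.

**The optimum.** In case (b), the graph is simple, so $\mathcal X'\le\Delta+1$ by Vizing's theorem [11].

In case (a), each step multiplies the number of nodes by at most $g+1$. The joining edges are bridges, so every cycle of the network has length $g$. Each link carries at most $r+1$ packets. The $g$ maximum matchings of a $g$-cycle cover each link $(g-1)/2$ times. Hence each block can be edge-colored with
$$C=g\Big\lceil\frac{\Delta+1}{g-1}\Big\rceil\le\frac{g\Delta}{g-1}+g+2$$
colors. Since $C\ge\Delta$, both ends of a new bridge have a free color. Permuting the edge colors of the new block makes these two colors equal. Thus $\mathcal X'\le C$. ∎

### 7.5 Proof of Theorem 4

Fix $J\ge2$ and a sufficiently divisible $N$. We build multigraphs $H_1\subset\dots\subset H_J$, where $H_a$ has $p_a=2^a-1$ nodes, all of degree $d_a=N(1-1/p_a)$. The graph $H_1$ is a single node.

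**Construction.** Given $H_a$, write $p=p_a$. Add $p+1$ new nodes in pairs, and put $d_a$ packets on the link of each pair. Call the links between old and new nodes *cross links*.

For each of the $2p+1$ nodes, some matching of pair links and cross links misses only that node. If the node is new, use $p$ cross links. If it is old, use one pair link and $p-1$ cross links. A *round* is a sequence of $2p+1$ such matchings that misses the nodes one by one, in their order of creation.

Add the packets of $(d_{a+1}-d_a)/(2p)$ rounds, using every possible round equally often. This gives the $d_{a+1}$-regular multigraph $H_{a+1}$. Each old node has $d_{a+1}-d_a$ cross packets. By symmetry, each new node has
$$\frac{p(d_{a+1}-d_a)}{p+1}=\frac N{2p+1}$$
cross packets. So each pair link has $N-2N/(2p+1)$ packets.

**The optimum.** Suppose that $H_a$ is scheduled in $N$ slots. It has $(p-1)N/2$ packets, so exactly one old node is free in each slot. Each old node is free $N/p\ge d_{a+1}-d_a$ times. Send its cross packets in such slots. At most one cross packet is sent per slot, so there is no conflict.

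Each pair is then blocked in $2N/(2p+1)$ slots, and its packets fit into the other slots. By induction, $\mathcal X'\le N$ for $H_J$.

**The run.** Serve the rounds of $H_J$, then those of $H_{J-1}$, and so on. At the start of a round of $H_{a+1}$, its nodes have equal workloads, and no remaining edge leaves this odd set.

In each slot, the node to be missed has been matched throughout the current round, so its workload is smallest in the set. It was also matched in the two preceding slots, where these exist. Indeed, each round has length at least 3, and the last two nodes missed in a round of $H_{a+2}$ lie outside $H_{a+1}$.

By monotonicity, this node has the smallest weight in the set. Every matching misses some node of the set, so the prescribed matching is an MVM on it. By (F2), the run is allowed, and
$$T^P\ge\sum_{a=1}^{J-1}\frac{2p_a+1}{2p_a}(d_{a+1}-d_a)=N\sum_{a=1}^{J-1}\frac{2^{a-1}}{(2^a-1)^2}.$$
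Let $N\to\infty$ and then $J\to\infty$. ∎

### 7.6 Proof of Theorem 5

We use two standard facts.

- Nonnegative integers with an even sum are the degrees of a loopless multigraph if the largest is at most the sum of the others [12].
- By Edmonds' matching polytope theorem [11], the shortest fractional schedule has length $\max\{\Delta,\max_K e(K)/j\}$, where $|K|=2j+1\ge3$. Rounding up a basic optimal solution adds at most one slot per link.

Take the complete graph on an even number $n\ge10$ of nodes. Let $N\ge n^2$ be a multiple of 3. Report the initial workload $N+n-1$ at every node. During the first $N/3$ slots, report that every link is nonempty, and update the workloads as the algorithm transmits.

Let $A$ be the multigraph of packets sent in these slots. It has at most $nN/6$ edges. By averaging, some triple $X$ of nodes spans at most $N/(n-1)$ of them.

We now build an instance that is consistent with the reports. Take $A$, one more packet on every link, and $N/3$ more packets on each link inside $X$. Node $i$ still lacks a workload $b_i$. We have $b_i\in[0,N/3]$ on $X$ and $b_i\in[2N/3,N]$ elsewhere. The sum $b=\sum_ib_i$ is even.

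Add $\lfloor b_ib_{i'}/b\rfloor$ packets to each link $\{i,i'\}$. The workload still missing at $i$ lies between $b_i^2/b$ and $b_i^2/b+n$. It is at most $2N^2/b$ everywhere, and at least $4N^2/(9b)$ outside $X$. The first fact therefore completes the instance. Apart from $A$ and the $N$ packets placed on $X$, each link has $O(N/n)$ packets.

This instance produces exactly the reported observations. After $N/3$ slots, the triangle $X$ still holds at least $N$ packets. Hence $T^P\ge4N/3$.

It remains to bound $e(K)/j$ for $|K|=2j+1$. If $j>\sqrt n$, the degrees give
$$e(K)/j\le(1+1/\sqrt n)(N+n).$$
Suppose that $j\le\sqrt n$. Together, $A$ and the $N$ packets on $X$ contribute at most $N+N/(n-1)$ to $e(K)/j$ if $K=X$. They contribute at most $N/3+N/2$ otherwise, because $A$ is a union of $N/3$ matchings. All other packets contribute $O(jN/n)=O(N/\sqrt n)$.

By the second fact, $\mathcal X'\le(1+O(1/\sqrt n))N+O(n^2)$. Let $N\to\infty$ and then $n\to\infty$. ∎
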